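\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Short proofs of convergence rates for kernel-based quadrature rules in misspecified settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A kernel quadrature is designed for a reproducing kernel Hilbert space (RKHS), but is often applied to integrands outside that space. Kanagawa, Sriperumbudur and Fukumizu (2016) showed that rules with random points still converge, at an explicit rate, when the integrand lies in a power of the RKHS. Their proof approximates the integrand by regularization and balances the resulting errors. We prove the same theorem without approximating the integrand. Fixing the sign of the error turns its mean absolute value into a value of one deterministic linear functional, and the inequalities of Bessel and H\"older then give the result, as a non-asymptotic bound with constant one. We also give elementary proofs of the two companion theorems on deterministic points in Sobolev spaces, with no Fourier analysis. In particular, the separation condition in the second of these turns out to force the absolute weights to have a bounded sum.
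\end{abstract}

\section{Introduction}

Many computations in statistics and machine learning come down to integrating a function $f$ against a known probability distribution $P$ on a space $\X$. A quadrature rule does this with points $X_1,\dots,X_n\in\X$ and weights $w_1,\dots,w_n\in\R$:
\[
P_nf:=\sum_{i=1}^n w_if(X_i)\ \approx\ Pf:=\int f\,dP.
\]
In a \emph{kernel quadrature}, the points and weights are chosen to make the error uniformly small on the unit ball of an RKHS $\cH$. Bayesian quadrature and many quasi-Monte Carlo methods are of this type; see the surveys \cite{DKS13,MK26}. The user seldom knows that $f\in\cH$, so it matters what happens when $f$ is rougher.

Kanagawa, Sriperumbudur and Fukumizu \cite{KSF16} answered this question with three theorems. The main one, their Theorem~1, treats random points and a general RKHS. For weights of size $O(1/n)$, it says that the rate $n^{-b}$ on $\cH$ implies the rate $n^{-\theta b}$ on the power space $\cH^\theta$, $0<\theta\le1$, and it quantifies the loss caused by larger weights. Their Theorems~2 and~3 are counterparts for deterministic points in Sobolev spaces. Each of the three proofs rests on approximation theorems taken from elsewhere.

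\paragraph{Contributions.}
We prove all three theorems, with their original hypotheses, rates and numbering, from textbook inequalities.
\begin{itemize}
\item Theorem~\ref{th:random} (Section~\ref{sec:random}) follows from the definition of $\cH^\theta$ and the inequalities of Cauchy--Schwarz, Bessel and H\"older. The proof has no approximant, no decomposition of the error and no parameter to tune. It dispenses with fractional powers of the integral operator, the description of their ranges \cite{SS12}, and the regularization estimates of \cite{SZ07}.
\item Theorem~\ref{th:weights} (Section~\ref{sec:sobolev}) follows from one finite difference of a function of one real variable. This replaces Calder\'on's formula, the construction of a kernel with vanishing moments, and an approximation theorem of Narcowich and Ward \cite{NW04}.
\item Theorem~\ref{th:separation} (Section~\ref{sec:sobolev}) follows from the same estimate, because a single test function shows that its hypotheses imply $\sum_i|w_i|=O(1)$. This replaces the theory of band-limited interpolation in \cite{NW04}.
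\end{itemize}

Section~\ref{sec:rules} recalls the basic notions, and Section~\ref{sec:setting} compares our approach with the earlier one. The theorems are stated in Sections~\ref{sec:random} and~\ref{sec:sobolev}, and are proved in full in the appendices.

\paragraph{Related work.}
The closest work is \cite{KSF16} itself, together with its sequel \cite{KSF20}. The sequel extends the deterministic results and phrases the condition on the weights through $\sum_i|w_i|$, as we do in Appendix~\ref{app:weights}. It still relies on \cite{NW04}, and it does not treat random points. Earlier, Brandolini et al.\ \cite{BCC14} had shown that accuracy passes to lower Sobolev orders for rules given by probability measures on compact manifolds.

Theorem~\ref{th:random} can also be deduced from interpolation theory \cite{BL76}, since $\cH^\theta$ is a real interpolation space between $\cH$ and an $L_2$ space \cite[Theorem 4.6]{SS12}, a fact noted in \cite{KSF16}. That route moves the approximation and the balancing into the cited results. We use none of them.

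Our devices are classical. Linearizing a norm by duality is the first step in the usual proof of the Riesz--Thorin theorem \cite[Chapter 1]{BL76}, and our use of H\"older's inequality is the standard convexity estimate in a Hilbert scale \cite{KP66}. Combining averages at the scales $h,2h,\dots,sh$ is the idea of higher-order Steklov means \cite[Chapter 6]{DL93}. Sums of disjoint bumps are the usual tool for lower bounds on quadrature errors \cite{Nov88,DHP15}; here they bound the weights. For Bayesian quadrature, a bound on $\sum_i|w_i|$ was obtained in \cite{KKS19} by a different method, from the stability of kernel interpolation. What we contribute is the resulting proofs, which we have not seen in the literature.

\paragraph{Notation.}
We write $L_2(Q)$ for the space of functions that are square-integrable with respect to $Q$, and $L_1$, $L_2$ for the Lebesgue spaces on $\R^d$. For a multi-index $\alpha$, the corresponding partial derivative is $D^\alpha$ and its order is $|\alpha|$. All functions are real-valued and measurable, and $\sgn(0):=0$.

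\section{Kernel-based quadrature rules}\label{sec:rules}

\subsection{The worst case error}

Let $\cH$ be an RKHS of $P$-integrable functions on $\X$, with kernel $k$. The quality of a rule on $\cH$ is measured by
\[
e_n(P;\cH):=\sup_{\|g\|_\cH\le1}|P_ng-Pg|.
\]
We need only the immediate consequence
\begin{equation}\label{eq:wce}
|P_ng-Pg|\le e_n(P;\cH)\,\|g\|_\cH,\qquad g\in\cH.
\end{equation}

\subsection{Example: Korobov spaces}\label{sec:korobov}

Let $P$ be uniform on $[0,1]$ and let $r\ge1$ be an integer. The Korobov space of order $r$ is the RKHS with kernel
\[
k(x,y)=1+2\sum_{m\ge1}m^{-2r}\cos 2\pi m(x-y).
\]
Take $w_i=1/n$ and $X_i=U+i/n \pmod 1$, with $U$ uniform on $[0,1]$. This randomly shifted rule is exact at all frequencies except the nonzero multiples of $n$, and $e_n(P;\cH)^2=2\sum_{m\ge1}(mn)^{-2r}=O(n^{-2r})$.

\section{Setting and objective}\label{sec:setting}

For each $n$ we are given a rule $\{(w_i,X_i)\}_{i=1}^n$ whose worst case error is $O(n^{-b})$, in expectation if the rule is random. The weights may have either sign, and the way the rule was built plays no role. We want a rate for $|P_nf-Pf|$ when $f$ need not belong to $\cH$.

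The proofs in \cite{KSF16} construct a family of approximants $f_\lambda\in\cH$ and start from
\[
|P_nf-Pf|\le|P_n(f-f_\lambda)|+|P_nf_\lambda-Pf_\lambda|+|P(f_\lambda-f)|.
\]
One must then estimate the size of $f-f_\lambda$, estimate the growth of $\|f_\lambda\|_\cH$, and choose $\lambda$ as a function of $n$. These tasks remain whichever approximant is used, including a truncated eigenfunction expansion. For the main theorem we avoid all three by estimating the coefficients of the error functional instead. For deterministic points a smoothing scale is still needed, but an ordinary mollifier suffices.

\section{Analysis 1: Random points in a general RKHS}\label{sec:random}

The assumptions of this section are those of \cite[Section 4]{KSF16}. Expectations are taken over the joint law of the points and weights, which may depend on one another in any way.

\subsection{Assumption on the points}

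\begin{assumption}\label{as:points}
For some probability distribution $Q$ on $\X$, the density $p=dP/dQ$ exists and is bounded, and there is a constant $D>0$ such that, for all $n$ and all $Q$-square-integrable functions $g$,
\[
\E\Big[\frac1n\sum_{i=1}^n g(X_i)^2\Big]\le D^2\|g\|_{L_2(Q)}^2 .
\]
\end{assumption}

The inequality holds with $D=1$ whenever every $X_i$ has law $Q$.

\subsection{Assumption on the integrand}\label{sec:power}

Let $k$ be continuous, let $Q$ have full support, and let $\int k(x,x)\,dQ(x)<\infty$, so that $\cH\subset L_2(Q)$. Powers of $\cH$ are defined through the Mercer expansion $k(x,y)=\sum_j\mu_j\phi_j(x)\phi_j(y)$, which exists under these conditions \cite[Lemma 2.3 and Theorem 3.1]{SS12}. Here $\mu_1\ge\mu_2\ge\dots>0$, and
\begin{equation}\label{eq:orth}
(\phi_j)_j\text{ is orthonormal in }L_2(Q),\qquad
(\mu_j^{1/2}\phi_j)_j\text{ is orthonormal in }\cH.
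\end{equation}
Let $0<\theta\le1$ be such that $\sum_j\mu_j^\theta\phi_j(x)^2<\infty$ for every $x\in\X$. The \emph{$\theta$-th power} $\cH^\theta$ consists of the functions
\begin{equation}\label{eq:series}
f=\sum_j a_j\mu_j^{\theta/2}\phi_j
\qquad\text{with}\qquad
\|f\|_{\cH^\theta}^2:=\sum_ja_j^2<\infty.
\end{equation}
The series converges at every point by the Cauchy--Schwarz inequality. Since $\mu_j\le\mu_1$, it also converges in $L_2(Q)$, necessarily to the same function. We have $\cH^1=\cH$, and the spaces grow as $\theta$ decreases.

\begin{assumption}\label{as:integrand}
The integrand has the form \eqref{eq:series}; that is, $f\in\cH^\theta$.
\end{assumption}

\subsection{Result: The rate for random points}

Put
\[
A_n:=D\Big(n\,\E\sum_{i=1}^nw_i^2\Big)^{1/2}+\|p\|_{L_2(Q)},
\qquad
B_n:=\E[e_n(P;\cH)].
\]

\begin{theorem}\label{th:random}
Under Assumptions~\ref{as:points} and~\ref{as:integrand}, for every $n$ such that $A_n$ and $B_n$ are finite,
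\begin{equation}\label{eq:main}
\E|P_nf-Pf|\le A_n^{1-\theta}B_n^{\theta}\,\|f\|_{\cH^\theta}.
\end{equation}
In particular, if $\E[e_n(P;\cH)]=O(n^{-b})$ and $\E[\sum_iw_i^2]=O(n^{-2c})$, where $b>0$ and $0<c\le1/2$, then
\begin{equation}\label{eq:rate}
\E|P_nf-Pf|=O\big(n^{-\theta b+(1/2-c)(1-\theta)}\big)\qquad(n\to\infty).
\end{equation}
\end{theorem}

\begin{remark}
(a) The rate \eqref{eq:rate} is Theorem~1 of \cite{KSF16}. As there, only the first moment of the worst case error is assumed. Of the density $p$, the proof uses only square-integrability.

(b) The proof in Appendix~\ref{app:random} is built on the functional
\[
g\longmapsto\E\big[\sgn(P_nf-Pf)\,(P_ng-Pg)\big].
\]
A single realization of $P_n-P$ would not do, since point evaluations are in general unbounded on $L_2(Q)$. The plain average of $P_n-P$ is bounded, but it forgets the error, and vanishes for an unbiased rule. The signed average is bounded and, at $g=f$, equals the quantity to be estimated.

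(c) The constant one in \eqref{eq:main} cannot be lowered in general. Equality holds in the Korobov space with $Q=P$, $f=1$ and all weights zero.
\end{remark}

\paragraph{Example in Korobov spaces.}
For the rule of Section~\ref{sec:korobov} we may take $Q=P$ and $D=1$, so that $A_n=2$ and $B_n=O(n^{-r})$. For an integer $1\le s\le r$, the power $\cH^{s/r}$ is the Korobov space of order $s$, and \eqref{eq:main} gives the rate $O(n^{-s})$ uniformly on its unit ball.

\section{Analysis 2: Deterministic points in a Sobolev RKHS}\label{sec:sobolev}

Let $P$ be any Borel probability measure on $\R^d$, and let $1\le s\le r$ be integers with $r>d/2$. The Sobolev space $W_2^r$ on $\R^d$ has the norm $\|g\|_{W_2^r}^2=\sum_{|\alpha|\le r}\|D^\alpha g\|_{L_2}^2$. It is an RKHS once its elements are identified with their continuous representatives.

The integrand belongs to $C_0^s\cap W_2^s$. Here $C_0^s$ is the normed space of $s$ times continuously differentiable functions that vanish at infinity, with
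\[
\|f\|_{C_0^s}:=\max_{|\alpha|\le s}\sup_x|D^\alpha f(x)|<\infty .
\]

\paragraph{Rates from a condition on the weights.}
The following is Theorem~2 of \cite{KSF16}.

\begin{theorem}\label{th:weights}
Suppose that $e_n(P;W_2^r)=O(n^{-b})$ and $\sum_iw_i^2=O(n^{-2c})$, where $b>0$ and $0<c\le1/2$. Then every $f\in C_0^s\cap W_2^s$ satisfies
\[
|P_nf-Pf|=O\big(n^{-bs/r+(1/2-c)(1-s/r)}\big)\qquad(n\to\infty).
\]
\end{theorem}

\paragraph{Rates from a condition on the separation radius.}
For $n\ge2$ let $q_n:=\min_{i\ne j}\|X_i-X_j\|$. The rate in the next statement is Theorem~3 of \cite{KSF16}; the assertion about the weights is an addition.

\begin{theorem}\label{th:separation}
Suppose that $e_n(P;W_2^r)=O(n^{-b})$ and $q_n\ge\kappa n^{-b/r}$, where $b,\kappa>0$, and that $\{X_1,\dots,X_n\}$ has diameter at most $1$. Then $\sum_i|w_i|=O(1)$, and every $f\in C_0^s\cap W_2^s$ satisfies
\[
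|P_nf-Pf|=O(n^{-bs/r})\qquad(n\to\infty).
\]
\end{theorem}

\begin{remark}
The separation condition was introduced in \cite{KSF16} for rules whose weights are not known to be controlled, such as Bayesian quadrature. Theorem~\ref{th:separation} shows that under this condition they are controlled after all. Both deterministic theorems are therefore cases of one estimate, Lemma~\ref{lem:difference} below.
\end{remark}

\section{Conclusions}

The misspecified rate for random points is a weighted geometric mean of two bounds on a single linear functional, one on $L_2(Q)$ and one on $\cH$. Seen in this way, it requires no approximation theory. The two deterministic rates depend on the rule only through its worst case error and the sum of its absolute weights, and separation of the points is one way of bounding that sum.

\begin{thebibliography}{99}

\bibitem{BL76}
J.~Bergh and J.~L\"ofstr\"om.
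\emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem{BCC14}
L.~Brandolini, C.~Choirat, L.~Colzani, G.~Gigante, R.~Seri, and G.~Travaglini.
Quadrature rules and distribution of points on manifolds.
\emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 13, 2014. arXiv:1012.5409.

\bibitem{DL93}
R.~A. DeVore and G.~G. Lorentz.
\emph{Constructive Approximation}. Springer, 1993.

\bibitem{DHP15}
J.~Dick, A.~Hinrichs, and F.~Pillichshammer.
Proof techniques in quasi-Monte Carlo theory.
\emph{J. Complexity}, 31, 2015. arXiv:1403.7334.

\bibitem{DKS13}
J.~Dick, F.~Y. Kuo, and I.~H. Sloan.
High-dimensional integration: the quasi-Monte Carlo way.
\emph{Acta Numerica}, 22:133--288, 2013.

\bibitem{KSF16}
M.~Kanagawa, B.~K. Sriperumbudur, and K.~Fukumizu.
Convergence guarantees for kernel-based quadrature rules in misspecified settings.
In \emph{Advances in Neural Information Processing Systems 29}, pages 3288--3296, 2016. arXiv:1605.07254.

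\bibitem{KSF20}
M.~Kanagawa, B.~K. Sriperumbudur, and K.~Fukumizu.
Convergence analysis of deterministic kernel-based quadrature rules in misspecified settings.
\emph{Found. Comput. Math.}, 20:155--194, 2020. arXiv:1709.00147.

\bibitem{KKS19}
T.~Karvonen, M.~Kanagawa, and S.~S\"arkk\"a.
On the positivity and magnitudes of Bayesian quadrature weights.
\emph{Stat. Comput.}, 29, 2019. arXiv:1812.08509.

\bibitem{KP66}
S.~G. Krein and Yu.~I. Petunin.
Scales of Banach spaces.
\emph{Russian Math. Surveys}, 21(2):85--159, 1966.

\bibitem{MK26}
M.~Mahsereci and T.~Karvonen.
Bayesian quadrature. arXiv:2602.16218, 2026.

\bibitem{NW04}
F.~J. Narcowich and J.~D. Ward.
Scattered-data interpolation on $\R^n$: error estimates for radial basis and band-limited functions.
\emph{SIAM J. Math. Anal.}, 36:284--300, 2004.

\bibitem{Nov88}
E.~Novak.
\emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer, 1988.

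\bibitem{SZ07}
S.~Smale and D.-X. Zhou.
Learning theory estimates via integral operators and their approximations.
\emph{Constr. Approx.}, 26:153--172, 2007.

\bibitem{SS12}
I.~Steinwart and C.~Scovel.
Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs.
\emph{Constr. Approx.}, 35:363--417, 2012.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:random}}\label{app:random}

\begin{proof}
Let $\sigma:=\sgn(P_nf-Pf)$, and define the linear functional
\[
Lg:=\E[\sigma\,(P_ng-Pg)],\qquad g\in L_2(Q).
\]
By the Cauchy--Schwarz inequality and Assumption~\ref{as:points},
\[
\E|P_ng-Pg|
\le\Big(\E\sum_iw_i^2\Big)^{1/2}\Big(\E\sum_ig(X_i)^2\Big)^{1/2}+\int|g|\,p\,dQ
\le A_n\|g\|_{L_2(Q)}.
\]
So $L$ is well defined and has norm at most $A_n$ on $L_2(Q)$. By \eqref{eq:wce}, it has norm at most $B_n$ on $\cH$. Put $\ell_j:=L\phi_j$. Bessel's inequality\footnote{If a linear functional $L$ has norm at most $K$ and $(u_j)$ is orthonormal, then $\sum_j(Lu_j)^2\le K^2$. Indeed, each partial sum $S$ satisfies $S=L\big(\sum_{j\le J}(Lu_j)u_j\big)\le K\sqrt S$.} for the two orthonormal systems \eqref{eq:orth} gives
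\[
\sum_j\ell_j^2\le A_n^2,\qquad\sum_j\mu_j\ell_j^2\le B_n^2.
\]
The series \eqref{eq:series} converges in $L_2(Q)$, so $L$ may be applied term by term. H\"older's inequality with exponents $2$, $2/(1-\theta)$ and $2/\theta$ yields
\begin{align*}
\E|P_nf-Pf|=Lf=\sum_ja_j\mu_j^{\theta/2}\ell_j
&\le\Big(\sum_ja_j^2\Big)^{\frac12}\Big(\sum_j\ell_j^2\Big)^{\frac{1-\theta}2}\Big(\sum_j\mu_j\ell_j^2\Big)^{\frac\theta2}\\
&\le\|f\|_{\cH^\theta}\,A_n^{1-\theta}B_n^\theta,
\end{align*}
where the middle factor is absent if $\theta=1$. This is \eqref{eq:main}. Under the hypotheses of \eqref{eq:rate} we have $B_n=O(n^{-b})$ and, since $c\le1/2$, also $A_n=O(n^{1/2-c})$. The rate follows.
\end{proof}

\section{Proof of Theorem~\ref{th:weights}}\label{app:weights}

In this appendix and the next, $e_n:=e_n(P;W_2^r)$, and $C$ denotes constants that depend only on $d$, $r$ and $s$. We fix a smooth function $\psi:\R^d\to[0,1]$ with $\psi(0)=1$ and with compact support in the open ball of radius $1/2$ about the origin.

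\subsection{A finite difference estimate}

\begin{lemma}\label{lem:difference}
Let $M_n:=1+\sum_i|w_i|$. For all $f\in C_0^s\cap W_2^s$ and $0<h\le1$,
\[
|P_nf-Pf|\le C\big(M_nh^s\|f\|_{C_0^s}+e_nh^{s-r}\|f\|_{W_2^s}\big).
\]
\end{lemma}

\begin{proof}
Let $\rho:=\psi/\int\psi$. For $t\in\R$ define
\[
f_t(x):=\int f(x-ty)\rho(y)\,dy,\qquad F(t):=P_nf_t-Pf_t .
\]
Since $f_0=f$, we have to bound $|F(0)|$.

For $y$ in the support of $\rho$, the derivatives of $t\mapsto f(x-ty)$ up to order $s$ are continuous and bounded by $C\|f\|_{C_0^s}$. Differentiating under the integrals, we see that $F$ is $s$ times continuously differentiable, with
\begin{equation}\label{eq:smooth}
|F^{(s)}(t)|\le CM_n\|f\|_{C_0^s},\qquad t\in\R.
\end{equation}

For $0<t\le s$, the function $f_t$ is the convolution of $f$ with $\rho_t:=t^{-d}\rho(\cdot/t)$, and so is smooth. Any $\alpha$ with $|\alpha|\le r$ can be written as $\beta+\gamma$ with $|\beta|\le s$ and $|\gamma|\le r-s$. Young's inequality then gives
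\[
\|D^\alpha f_t\|_{L_2}=\|D^\beta f*D^\gamma\rho_t\|_{L_2}
\le t^{-|\gamma|}\|D^\gamma\rho\|_{L_1}\|D^\beta f\|_{L_2}
\le Ct^{s-r}\|f\|_{W_2^s}.
\]
Hence $f_t\in W_2^r$, and by \eqref{eq:wce},
\begin{equation}\label{eq:small}
|F(t)|\le Ce_nt^{s-r}\|f\|_{W_2^s},\qquad 0<t\le s.
\end{equation}

Finally, $s$ applications of the fundamental theorem of calculus give
\[
F(0)+\sum_{j=1}^s(-1)^j\binom sjF(jh)
=(-1)^s\int_{[0,h]^s}F^{(s)}(t_1+\dots+t_s)\,dt_1\cdots dt_s .
\]
By \eqref{eq:smooth}, the right side is at most $CM_nh^s\|f\|_{C_0^s}$ in absolute value. By \eqref{eq:small}, we have $|F(jh)|\le Ce_nh^{s-r}\|f\|_{W_2^s}$ for $1\le j\le s$. The lemma follows.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}
Suppose that $e_n=O(n^{-b})$ and $\sum_i|w_i|=O(n^a)$ for some $a\ge0$. Lemma~\ref{lem:difference} with $h=n^{-(a+b)/r}$ gives
\begin{equation}\label{eq:l1rate}
|P_nf-Pf|=O\big(n^ah^s+n^{-b}h^{s-r}\big)=O\big(n^{-bs/r+a(1-s/r)}\big).
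\end{equation}
Under the hypotheses of Theorem~\ref{th:weights} we may take $a=1/2-c$, because $\sum_i|w_i|\le(n\sum_iw_i^2)^{1/2}$.
\end{proof}

\section{Proof of Theorem~\ref{th:separation}}

\begin{proof}
For $n\ge2$ we have $0<q_n\le1$. Consider the smooth function
\[
u(x):=\sum_{i=1}^n\sgn(w_i)\,\psi\Big(\frac{x-X_i}{q_n}\Big).
\]
Its summands have disjoint supports. Therefore $u(X_i)=\sgn(w_i)$, $|u|\le1$, and $|D^\alpha u|\le Cq_n^{-r}$ for $|\alpha|\le r$. Since $u$ vanishes outside the ball of radius $3/2$ about $X_1$, it follows that $\|u\|_{W_2^r}\le Cq_n^{-r}$. By \eqref{eq:wce},
\[
\sum_{i=1}^n|w_i|=P_nu\le Pu+e_n\|u\|_{W_2^r}\le1+Ce_nq_n^{-r}\le1+C\kappa^{-r}n^be_n=O(1).
\]
Thus \eqref{eq:l1rate} holds with $a=0$, which is the stated rate.
\end{proof}

\end{document}
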